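# Which error patterns admit a quantum packing theorem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing theorem bounds the error of a quantum decoder by the errors of separately chosen binary tests, one for each candidate message and each type of mistake. Wilde recently proved such a theorem for arbitrary states indexed by a product of $k$ message sets, with a constant $2^{O(k\log k)}$. We ask whether the product structure and the growth with $k$ are necessary.

Suppose first that the receiver may be asked for any function of the message. We prove that a family of symmetric error patterns with boundedly many types admits a packing theorem if and only if its $\gamma_2$ factorization norms are bounded. By a theorem of Beke, Goh, Hatami, Jaffe, and Naylor, these are the patterns determined by boundedly many equality comparisons, as in a multiple-access channel. For $k$ senders we compute the governing quantity exactly; it tends to $5^k$ for large message sets.

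When the receiver decodes the whole tuple, we show that the optimal constant in Wilde's bound, with any fixed additive term, is $2^{\Theta(k)}$. In particular, there are pure-state codes with at most three messages per sender whose tests have exponentially small total error, although every decoder succeeds with exponentially small probability.

## 1. Introduction

### 1.1 Background and motivation

Classical coding proofs sort the wrong messages into types, choose a test for each type, and accept a candidate that passes all its tests. Let $a$ be the summed probability of rejecting the true message, and $b$ the summed probability of accepting a wrong one. The decoding error is then at most $a+b$, however the wrong messages were sorted.

Quantum tests need not commute, so this argument is unavailable. The difficulty is behind the simultaneous-decoding conjecture of Fawzi *et al.* [1], which Sen proved by tilting subspaces [2, 3].

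Wilde [4] combined tilting with Cheng's analysis of the pretty-good measurement (PGM) [5], and obtained a statement that involves no channel and no random code. Take any states indexed by $[M_1]\times\cdots\times[M_k]$, and let the type of a mistake be the set of wrong coordinates. Then, for every $0<d<1$, some decoder has error
$$
P_{\mathrm e}\le d+Ca+b, \tag{1.1}
$$
with $C=(2k/d^2)^k$ [4, Theorem 6.2].

Because (1.1) concerns a fixed ensemble, it makes sense for any way of sorting the mistakes. This suggests two questions. Which sortings admit such a bound? For the multiple-access sorting, must $C$ grow with $k$?

The two extreme sortings give no sign of an obstruction. With a single type, Cheng's bound gives error at most $a+b$. If every wrong message has its own type, the pairwise bounds of Cheng and Liu [6] and Lee and Lami [7] give a universal constant times $a+b$. We show that the intermediate cases behave differently.

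### 1.2 Summary of contributions

We call a sorting an *error pattern* and denote it by $\chi$. We associate two numbers with it: the cost $\kappa(\chi)$ of the best auxiliary message labels, and a factorization norm $\gamma(\chi)$. With $r$ types, they satisfy $\gamma^2\le\kappa\le(r+1)\gamma^2$.

**The admissible patterns.** Allow arbitrary priors, and let the receiver decode an arbitrary function of the message, as in nonunique decoding for interference channels. For every pattern, the ordinary PGM has error at most $2\sqrt{\kappa a}+\sqrt b$ (Theorem 4.2). For symmetric patterns with $\gamma\ge17$, the largest optimal error $\Phi_\chi(\tau)$ compatible with $a+b\le\tau$ obeys
$$
\tfrac1{30}\min\{1,\gamma\sqrt\tau\}\le\Phi_\chi(\tau)\le\sqrt{5\kappa\tau}
$$
(Theorem 5.2). Thus, for symmetric patterns with boundedly many types, a packing theorem holds exactly when labels of bounded cost exist. Together with [8], this shows that every such pattern is obtained from a multiple-access pattern with boundedly many senders (Theorem 5.3).

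**The exact constant for $k$ senders.** For the multiple-access pattern with all $M_i\ge2$,
$$
\kappa=\gamma^2=\prod_{i=1}^k\Bigl(5-\frac{12}{M_i}+\frac8{M_i^2}\Bigr).
$$
If the receiver wants only the message of one binary sender, the optimal coefficient of $\sqrt a$ lies between $\frac12\sqrt\kappa-1$ and $\frac12\sqrt\kappa$ (Theorem 6.1).

**Decoding the whole tuple.** Let $C_k(d)$ be the smallest constant for which (1.1) holds for all message sizes, equiprobable ensembles, and tests. We prove that $C_k(d)=2^{\Theta(k)}$ for every fixed $0<d<1$. For $d<1/2$ and large $k$,
$$
1.23^k\le C_k(d)\le4\cdot5^k/d^2
$$
(Theorem 6.2). The upper bound improves the $2^{O(k\log k)}$ constant of [4]. To our knowledge, the lower bound is the first to show that any growth with $k$ is unavoidable.

### 1.3 Organization of the paper

Section 2 collects the tools. Section 3 defines the problem and gives a counterexample with two error types. Sections 4 and 5 prove the general bound and its converse. Section 6 treats $k$ senders. Section 7 discusses earlier work and the scope of the results, and Section 8 concludes.

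## 2. Notation and preliminary facts

### 2.1 Operators and measurements

All Hilbert spaces of states are finite dimensional. An effect is an operator $E$ with $0\le E\le I$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the trace, Hilbert–Schmidt, and operator norms. We use Hölder's inequality and the Powers–Størmer inequality [9]:
$$
\|XY\|_1\le\|X\|_2\|Y\|_2,\qquad \|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1\quad(A,B\ge0). \tag{2.1}
$$

We absorb priors into states. An ensemble is then a family $A_m=p_m\rho_m\ge0$ with total trace one. For two hypotheses, the optimal error is $\frac12(1-\|A_0-A_1\|_1)$.

We also use Cheng's bound [5], in the form of [4, Proposition 2.2]. For arbitrary effects $\Gamma_m$, the PGM identifies $m$ with error at most
$$
\sum_m\operatorname{Tr}[(I-\Gamma_m)A_m]+\sum_{m\ne\ell}\operatorname{Tr}[\Gamma_\ell A_m]. \tag{2.2}
$$

### 2.2 The factorization norm

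For a real matrix $W$, the norm $\gamma_2(W)$ is the least value of $\max_{m,\ell}\|x_m\|\|y_\ell\|$ over factorizations $W_{m\ell}=\langle y_\ell|x_m\rangle$. It equals the norm of $W$ as a Schur multiplier, and it is submultiplicative under entrywise products. It also satisfies [10]
$$
\gamma_2(W)=\max_{p,p'}\Bigl\|\bigl[\sqrt{p_mp'_\ell}\,W_{m\ell}\bigr]_{m,\ell}\Bigr\|_1, \tag{2.3}
$$
where $p$ and $p'$ range over probability distributions on the rows and columns.

A matrix is *blocky* if its entries are $\mathbf 1\{\mathsf x(m)=\mathsf y(\ell)\}$ for some functions $\mathsf x,\mathsf y$. The blocky matrices are precisely the contractive idempotent Schur multipliers [11]. Beke *et al.* [8] proved that every idempotent Schur multiplier is a finite signed sum of contractive ones. We need the following equivalent finite form (see also [12]), and only in Theorem 5.3.

**Theorem 2.1 (Beke, Goh, Hatami, Jaffe, and Naylor).** *For every $g>0$ there is an integer $N(g)$ such that every finite $0$–$1$ matrix with $\gamma_2\le g$ is a signed sum of at most $N(g)$ blocky matrices.*

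Indeed, if no such integer existed, take the direct sum of a sequence of matrices requiring more and more terms. It would be an idempotent Schur multiplier of norm at most $g$ with no finite decomposition.

### 2.3 Two facts about pure states

All our counterexamples use the next two lemmas. The first produces good tests, and the second rules out good decoders.

**Lemma 2.2.** *Let $\psi$, $z$, and $(\psi_m)_m$ be vectors with $\langle z|\psi_m\rangle=\langle\psi|\psi_m\rangle$ for all $m$. Let $E$ project onto the orthogonal complement of the $\psi_m$. Then $E\psi_m=0$ for all $m$, and $\langle\psi|(I-E)|\psi\rangle\le\|z\|^2$.*

*Proof.* The vector $\psi-z$ is orthogonal to every $\psi_m$, so $(I-E)\psi=(I-E)z$. ∎

**Lemma 2.3.** *Consider $M$ equiprobable unit vectors $\psi_m=\sqrt{1-\eta}\,\varphi_m+\sqrt\eta\,\xi_m$, where $\varphi_m$ and $\xi_m$ are unit vectors. If the $\varphi_m$ lie in a subspace of dimension $N$, every measurement identifies $m$ with probability at most $(\sqrt{N/M}+\sqrt\eta)^2$.*

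*Proof.* Let $\Pi$ project onto the subspace. For a measurement $(\Lambda_m)_m$, we have $\|\Lambda_m^{1/2}\psi_m\|\le\sqrt{\operatorname{Tr}[\Lambda_m\Pi]}+\sqrt\eta$. Take the root mean square over $m$, and use $\sum_m\operatorname{Tr}[\Lambda_m\Pi]\le N$. ∎

## 3. Error patterns: the problem and the obstruction

### 3.1 Patterns, tests, and decoding tasks

An *error pattern with $r$ types* on a finite set $\mathcal M$ is a map
$$
\chi:\mathcal M\times\mathcal M\to\{0,1,\dots,r\},\qquad \chi(m,\ell)=0\iff m=\ell.
$$
Here $m$ is the true message and $\ell$ is the candidate. The pattern is *symmetric* if $\chi(m,\ell)=\chi(\ell,m)$.

The *$k$-sender pattern* on $\prod_i[M_i]$ is $S(m,\ell)=\{i:m_i\ne\ell_i\}$, with the empty set as type $0$. It is symmetric.

Fix an ensemble $(A_m)_{m\in\mathcal M}$ and a function $f$ on $\mathcal M$. Let $P_{\mathrm e}^\star(f)$ be the least probability of guessing $f(m)$ incorrectly. We speak of *unique decoding* when $f$ is the identity.

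For every candidate $\ell$ and type $s\ge1$, choose an effect $E_{s,\ell}$. Put $E_{0,\ell}=I$ and $Q_{s,\ell}=I-E_{s,\ell}$. The testing errors are
$$
a=\sum_\ell\sum_s\operatorname{Tr}[Q_{s,\ell}A_\ell],\qquad
b=\sum_{m,\ell:\,f(m)\ne f(\ell)}\operatorname{Tr}[E_{\chi(m,\ell),\ell}A_m]. \tag{3.1}
$$
For unique decoding with the $k$-sender pattern, these are the quantities in [4, Corollary 6.6].

Define
$$
\Phi_\chi(\tau)=\sup\{P_{\mathrm e}^\star(f):a+b\le\tau\},
$$
where the supremum runs over all ensembles, functions, and tests. If states and tests were required to commute, this quantity would be at most $\tau$. A family of patterns *admits a packing theorem* if $\Phi_\chi(\tau)\to0$ as $\tau\to0$, uniformly over the family.

### 3.2 Why two error types can already fail

Let $N\ge2$ be a power of two. A Hadamard matrix gives two orthonormal bases $(\varphi_{0,i})_i$ and $(\varphi_{1,i})_i$ of $\mathbb R^N$ whose mutual overlaps are $\pm N^{-1/2}$. The messages are the $2N$ pairs $(x,i)$. Give two distinct messages type $2$ if their vectors have negative overlap, and type $1$ otherwise.

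Adjoin two orthonormal vectors $e_0,e_1$. Set $\eta=N^{-1/2}$, and take the equiprobable states
$$
\psi_{x,i}=\sqrt{1-\eta}\,\varphi_{x,i}+\sqrt\eta\,e_x .
$$
Put $\mu=(1-\eta)/\sqrt{\eta N}$. For the candidate $(x,i)$, the vectors
$$
z_1=\sqrt\eta\,e_x+\mu e_{1-x},\qquad z_2=-\mu e_{1-x}
$$
reproduce its overlaps with all competitors of types $1$ and $2$, respectively. For unique decoding, Lemma 2.2 therefore gives tests with
$$
b=0,\qquad a\le\eta+2\mu^2\le3/\sqrt N .
$$
Yet Lemma 2.3 bounds the success probability by $(2^{-1/2}+N^{-1/4})^2$, which tends to $1/2$.

The added components are too small to help a decoder. They help the tests because competitors from the other basis with a common type have a common overlap with the candidate. One short vector then cancels all these overlaps together. Both converses below use this mechanism.

## 4. A packing bound for arbitrary error patterns

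### 4.1 Labels and their cost

A *labeling* of $\chi$ consists of unit vectors $|t_m\rangle$ and linear maps $T_\ell$ into $\mathbb C^{r+1}$ such that
$$
T_\ell|t_m\rangle=|\chi(m,\ell)\rangle\qquad\text{for all }m,\ell. \tag{4.1}
$$
This abstracts the label identity of [4], where an operation depending only on the candidate sends each label to a vector depending only on the error type.

The *label cost* $\kappa(\chi)\ge1$ is the minimum of $\max_\ell\|T_\ell\|^2$ over labelings. Orthonormal labels show that it is finite, and the minimum exists by compactness. Define also
$$
\gamma(\chi)=\max_{c\in\mathbb R^{r+1},\ \|c\|=1}\gamma_2\bigl([c_{\chi(m,\ell)}]_{m,\ell}\bigr).
$$
Let $J_s$ be the $0$–$1$ matrix indicating $\chi(m,\ell)=s$.

**Lemma 4.1.** *Every pattern with $r$ types satisfies $\gamma^2\le\kappa\le\sum_{s=0}^r\gamma_2(J_s)^2\le(r+1)\gamma^2$.*

*Proof.* A labeling gives $c_{\chi(m,\ell)}=\langle T_\ell^\dagger c|t_m\rangle$, which proves the first inequality.

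For the second, write $(J_s)_{m\ell}=\langle y_{\ell,s}|x_{m,s}\rangle$ with $\|y_{\ell,s}\|\le1$ and $\|x_{m,s}\|\le\gamma_2(J_s)$. Let $\nu^2=\sum_s\gamma_2(J_s)^2$. Take $t_m=\nu^{-1}\bigoplus_sx_{m,s}$, padded to unit length in one extra coordinate. Take $T_\ell=\nu\sum_s|s\rangle\langle y_{\ell,s}|$, where $y_{\ell,s}$ lies in the $s$th summand. Then (4.1) holds and $\|T_\ell\|\le\nu$.

The last inequality follows by taking $c$ to be a basis vector. ∎

For example, let the type of two $k$-tuples be the first position at which they differ, as in superposition coding. Each $J_s$ with $s\ge1$ is a difference of two blocky matrices, so $\kappa\le4k+1$.

### 4.2 Deterministic statement

**Theorem 4.2 (Packing for arbitrary patterns).** *Fix a pattern of label cost $\kappa$, an ensemble, a function $f$, and tests with errors (3.1).*

*(a) The PGM of the ensemble, followed by $f$, has error at most $2\sqrt{\kappa a}+\sqrt b$.*

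*(b) If $f$ takes two values, then $P_{\mathrm e}^\star(f)\le\frac12(\sqrt{\kappa a}+\sqrt b)$.*

*(c) For unique decoding and every $0<d<1$, we have $P_{\mathrm e}^\star\le d+(4\kappa/d^2)\,a+b$.*

We fix a labeling of cost $\kappa$ for the proof.

### 4.3 Factoring the Gram matrix

*Proof of (a).* Put $X_m=A_m^{1/2}$, and let $X$ be the block row with entries $X_m$. Set $Z=XX^\dagger=\sum_mA_m$ and $G=X^\dagger X$. Let $\mathcal P$ be the pinching that deletes the blocks $(\ell,m)$ with $f(\ell)\ne f(m)$.

The polar decomposition gives $X^\dagger Z^{-1/2}X=G^{1/2}$. The error of the PGM is therefore
$$
\sum_{f(m)\ne f(\ell)}\|(G^{1/2})_{\ell m}\|_2^2
\le\|G^{1/2}-\mathcal P(G)^{1/2}\|_2^2
\le\|G-\mathcal P(G)\|_1. \tag{4.2}
$$
The first inequality holds because $\mathcal P(G)^{1/2}$ vanishes on the blocks being summed. The second is (2.1).

Define block matrices
$$
K_{\ell m}=X_\ell Q_{\chi(m,\ell),\ell}X_m,\qquad
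K'_{\ell m}=\mathbf 1\{f(m)\ne f(\ell)\}\,X_\ell E_{\chi(m,\ell),\ell}X_m .
$$
Then $G-\mathcal P(G)=K-\mathcal P(K)+K'$.

The labels factor $K$. Set
$$
\widetilde X_m=X_m\otimes|t_m\rangle,\qquad
Y_\ell=(I\otimes T_\ell^\dagger)\sum_sQ_{s,\ell}X_\ell\otimes|s\rangle .
$$
By (4.1), $K_{\ell m}=Y_\ell^\dagger\widetilde X_m$. Since $Q^2\le Q$ for every effect $Q$,
$$
\|\widetilde X_m\|_2^2=\operatorname{Tr}A_m,\qquad
\|Y_\ell\|_2^2\le\kappa\sum_s\operatorname{Tr}[Q_{s,\ell}A_\ell].
$$
Hölder's inequality gives $\|K\|_1\le\sqrt{\kappa a}$. A pinching does not increase the trace norm, so the same bound holds for $\mathcal P(K)$.

Next, $K'$ is the product of $\operatorname{diag}(X_\ell)$ and the matrix with blocks $\mathbf 1\{f(m)\ne f(\ell)\}E_{\chi(m,\ell),\ell}X_m$. These factors have Hilbert–Schmidt norms $1$ and at most $\sqrt b$. Hence $\|K'\|_1\le\sqrt b$, and (4.2) proves (a). ∎

*Proof of (b).* Let $U,V$ be the level sets of $f$. Put $A_U=\sum_{m\in U}A_m$ and $\pi_U=\operatorname{Tr}A_U$. Let $a_U,b_U$ be the parts of (3.1) with candidate $\ell\in U$, and use the same notation for $V$.

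By (2.1) and the polar decomposition,
$$
P_{\mathrm e}^\star(f)\le\operatorname{Tr}[A_U^{1/2}A_V^{1/2}]\le\|A_U^{1/2}A_V^{1/2}\|_1=\|G_{UV}\|_1 .
$$
Restricting the two factorizations above to $\ell\in U$ and $m\in V$ gives
$$
\|G_{UV}\|_1\le\sqrt{\kappa a_U\pi_V}+\sqrt{\pi_Ub_U}.
$$
Average this with the corresponding bound for $G_{VU}=G_{UV}^\dagger$. The Cauchy–Schwarz inequality and $\pi_U+\pi_V=1$ finish the proof. ∎

### 4.4 Tilting with a single weak amplitude

Part (c) follows the strategy of [4]: attach weak labels, certify the PGM by (2.2), and remove the labels. The difference is that we attenuate the whole label once, whereas [4] attenuates each sender's label separately.

*Proof of (c).* Adjoin a unit vector $|\ast\rangle$ orthogonal to the label space, with $T_\ell|\ast\rangle=0$. For $\delta=d^2/4$, define
$$
|v_m\rangle=\sqrt{1-\delta}\,|\ast\rangle+\sqrt\delta\,|t_m\rangle,\qquad
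N_\ell=I\otimes\langle\ast|-\sqrt{\tfrac{1-\delta}{\delta}}\sum_sQ_{s,\ell}\otimes\langle s|T_\ell .
$$
Equation (4.1) and the bound $T_\ell T_\ell^\dagger\le\kappa I$ give
$$
N_\ell(I\otimes|v_m\rangle)=\sqrt{1-\delta}\,E_{\chi(m,\ell),\ell},\qquad
I\le N_\ell N_\ell^\dagger\le I+\frac\kappa\delta\sum_sQ_{s,\ell}.
$$

Consider the projector $\Gamma_\ell=N_\ell^\dagger(N_\ell N_\ell^\dagger)^{-1}N_\ell$ and the labeled ensemble $\widetilde A_m=A_m\otimes|v_m\rangle\langle v_m|$. For $m\ne\ell$, the bound $(N_\ell N_\ell^\dagger)^{-1}\le I$ yields
$$
\operatorname{Tr}[\Gamma_\ell\widetilde A_m]\le\operatorname{Tr}[E_{\chi(m,\ell),\ell}A_m].
$$
For $m=\ell$, use $E_{0,\ell}=I$ and the inequality $H^{-1}\ge2I-H$ for $H>0$. This gives
$$
\operatorname{Tr}[\Gamma_\ell\widetilde A_\ell]=(1-\delta)\operatorname{Tr}[(N_\ell N_\ell^\dagger)^{-1}A_\ell]
\ge(1-\delta)\operatorname{Tr}A_\ell-\frac\kappa\delta\sum_s\operatorname{Tr}[Q_{s,\ell}A_\ell].
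$$

By (2.2), the labeled ensemble can be decoded with error at most $\delta+\kappa a/\delta+b$. The receiver applies that measurement with the fixed state $|\ast\rangle$ in place of $|v_m\rangle$. These two states have trace distance $\sqrt\delta$, so the error grows by at most $\sqrt\delta$. Finally, $\delta+\sqrt\delta\le d$. ∎

## 5. The converse and the admissible patterns

We now turn any witness for a large factorization norm into an ensemble with good tests and no good decoder.

### 5.1 An ensemble from a singular value decomposition

**Proposition 5.1.** *Let $\chi$ be symmetric, and partition $\mathcal M$ into $U$ and $V$. Let $p\ge0$ sum to one on each part, and let $c\in\mathbb R^{r+1}$ be a unit vector. Set*
$$
K=\bigl[\sqrt{p_mp_\ell}\,c_{\chi(m,\ell)}\bigr]_{m\in U,\ \ell\in V},\qquad g=\|K\|_1,
$$
*and suppose $g>0$. For $f=\mathbf 1_U$ and every $0<\varepsilon<1$, there are a pure-state ensemble and projective tests with*
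$$
b=0,\qquad a\le\frac{\varepsilon^2}{(1-\varepsilon)g^2},\qquad
P_{\mathrm e}^\star(f)\ge\frac\varepsilon2\Bigl(1-\frac2g\Bigr).
$$

*Proof.* Take a real singular value decomposition $K/g=\sum_j\sigma_ju_jv_j^{\mathsf T}$, so that $\sum_j\sigma_j=1$. Define
$$
x_m=\sum_j\sqrt{\sigma_j}\,u_j(m)|j\rangle\quad(m\in U),\qquad
x_\ell=\sum_j\sqrt{\sigma_j}\,v_j(\ell)|j\rangle\quad(\ell\in V).
$$
With $\sigma=\sum_j\sigma_j|j\rangle\langle j|$, we have
$$
\langle x_m|x_\ell\rangle=K_{m\ell}/g,\qquad
\sum_{m\in U}|x_m\rangle\langle x_m|=\sum_{\ell\in V}|x_\ell\rangle\langle x_\ell|=\sigma .
$$
Adjoin orthonormal vectors $e_0,e_1$. For every message, set
$$
\psi_m=\sqrt\varepsilon\,x_m+\sqrt{(1-\varepsilon)p_m}\,e_{f(m)},\qquad A_m=\tfrac12|\psi_m\rangle\langle\psi_m| .
$$
These operators have total trace one.

*The tests.* For a candidate $\ell$ and a type $s$, let
$$
z_{s,\ell}=\frac{\varepsilon c_s\sqrt{p_\ell}}{g\sqrt{1-\varepsilon}}\,e_{1-f(\ell)} .
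$$
Suppose $f(m)\ne f(\ell)$ and $\chi(m,\ell)=s$. Then
$$
\langle z_{s,\ell}|\psi_m\rangle=\varepsilon c_s\sqrt{p_\ell p_m}/g=\langle\psi_\ell|\psi_m\rangle .
$$
Symmetry of $\chi$ ensures that this holds for candidates in either part. Lemma 2.2 gives $b=0$ and $a\le\frac12\sum_{s,\ell}\|z_{s,\ell}\|^2$, which is at most the stated bound.

*The decoding error.* Put $\bar x_U=\sum_{m\in U}\sqrt{p_m}\,x_m$ and $w=\sqrt\varepsilon\,\bar x_U+\sqrt{1-\varepsilon}\,e_1$. Expanding the sum gives
$$
2\sum_{m\in U}A_m=\varepsilon\bigl(\sigma-|\bar x_U\rangle\langle\bar x_U|\bigr)+|w\rangle\langle w|
\ge\varepsilon\bigl(\sigma-|\bar x_U\rangle\langle\bar x_U|\bigr).
$$
The same calculation applies to $V$. Every binary measurement therefore has error at least
$$
\tfrac\varepsilon2\bigl(1-\|\bar x_U\|^2-\|\bar x_V\|^2\bigr).
$$
Each of the two squared norms is at most $\max_j\sigma_j\le\|K\|_2/g\le1/g$. ∎

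### 5.2 Matching bounds and the characterization

**Theorem 5.2.** *Let $\chi$ be a symmetric pattern with $r$ types and $\gamma=\gamma(\chi)\ge17$. For every $\tau>0$,*
$$
\tfrac1{30}\min\{1,\gamma\sqrt\tau\}\le\Phi_\chi(\tau)\le\sqrt{5\kappa(\chi)\tau}\le\gamma\sqrt{5(r+1)\tau}.
$$
*The upper bounds hold for every pattern. The lower bound holds already for pure states, a two-valued $f$, and $b=0$.*

*Proof.* By Cauchy–Schwarz, $2\sqrt{\kappa a}+\sqrt b\le\sqrt{(4\kappa+1)(a+b)}$. Theorem 4.2(a) and Lemma 4.1 then give the upper bounds.

For the lower bound, use (2.3) to choose $c,p,p'$ such that $W=[\sqrt{p_mp'_\ell}\,c_{\chi(m,\ell)}]$ has trace norm $\gamma$. Its diagonal has trace norm at most $\sum_m\sqrt{p_mp'_m}\le1$.

Choose $U\subseteq\mathcal M$ uniformly at random, let $V$ be its complement, and set all entries of $W$ outside $U\times V$ to zero. The expectation of the resulting matrix is one quarter of the off-diagonal part of $W$. By convexity, some $U\times V$ block has trace norm at least $(\gamma-1)/4$. Normalizing $p$ on $U$ and $p'$ on $V$ can only increase this norm.

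Proposition 5.1 thus applies with $g\ge(\gamma-1)/4\ge\max\{4,\gamma/5\}$. Take $\varepsilon=\min\{1/2,\,g\sqrt{\tau/2}\}$. Then $a\le\tau$, and
$$
P_{\mathrm e}^\star(f)\ge\frac\varepsilon4\ge\min\Bigl\{\frac18,\frac{\gamma\sqrt\tau}{20\sqrt2}\Bigr\}. \qquad ∎
$$

In particular, for these patterns the square root of $a$ in Theorem 4.2(a) cannot be replaced by a higher power.

**Theorem 5.3 (Patterns that admit a packing theorem).** *Consider a family of symmetric error patterns, each with at most $r$ types. The following are equivalent.*

1. *The family admits a packing theorem in the sense of Section 3.1.*
2. *The label costs $\kappa(\chi)$ are bounded.*
3. *The norms $\gamma_2(J_s)$ are bounded over all patterns and types.*
4. *There is an integer $k$ such that every pattern in the family has the form*
$$
\chi(m,\ell)=F\bigl(S(\mathsf x(m),\mathsf y(\ell))\bigr)
$$
*for some maps $\mathsf x,\mathsf y:\mathcal M\to\mathbb N^k$ and some function $F$ on the subsets of $[k]$.*

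*If these conditions fail, then $\sup_\chi\Phi_\chi(\tau)\ge1/30$ for every $\tau>0$.*

*Proof.* By Lemma 4.1, conditions 2 and 3 are each equivalent to boundedness of $\gamma(\chi)$. Theorem 5.2 shows that this is equivalent to condition 1, and it gives the last assertion.

Assume condition 4. The indicator of $S(\mathsf x(m),\mathsf y(\ell))=S$ is an entrywise product of $k-|S|$ blocky matrices and $|S|$ complements of blocky matrices. Its norm is at most $2^{|S|}$. Summing over $S$ gives $\gamma_2(J_s)\le3^k$.

Conversely, suppose that $\gamma_2(J_s)\le g$ throughout the family. By Theorem 2.1, the matrices $J_0,\dots,J_r$ of a pattern are signed sums of blocky matrices from a list of length $k=(r+1)N(g)$. Write the $i$th of these as $\mathbf 1\{\mathsf x_i(m)=\mathsf y_i(\ell)\}$. The set $S(\mathsf x(m),\mathsf y(\ell))$ determines the $(m,\ell)$ entry of each, and hence determines $\chi(m,\ell)$. ∎

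## 6. An arbitrary number of senders

The $k$-sender pattern has $2^k-1$ types, so the factor $r+1$ in Lemma 4.1 would leave an exponential gap. We first show that no gap occurs for this pattern, and then turn to unique decoding. Both arguments use the reflection
$$
R=\tfrac2q\mathbf 1\mathbf 1^{\mathsf T}-I
$$
of $\mathbb R^q$, where $\mathbf 1$ is the all-ones vector.

### 6.1 Optimal labels and the sharp constant

**Theorem 6.1.** *Put $\kappa_q=5-12/q+8/q^2$. The $k$-sender pattern with message sizes $M_i\ge2$ satisfies*
$$
\kappa=\gamma^2=\prod_{i=1}^k\kappa_{M_i}<5^k .
$$
*Suppose further that $M_1=2$ and $f(m)=m_1$. Let $L$ be the least nonnegative constant such that $P_{\mathrm e}^\star(f)\le L\sqrt a+\frac12\sqrt b$ for all equiprobable ensembles and all tests. Then*
$$
\tfrac12\sqrt\kappa-1\le L\le\tfrac12\sqrt\kappa .
$$

*Proof.* *The labels.* Consider one sender with $q$ messages. Let $\alpha=3-4/q$ and $\beta=2(1-2/q)^2$, so that $\alpha+\beta=\kappa_q$. Set
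$$
|t_m\rangle=\bigl(\sqrt\beta\,|0\rangle+\sqrt\alpha\,|m\rangle\bigr)/\sqrt{\kappa_q}.
$$
Fix $\ell$. For $v\in\mathbb C^q$, write $x=v_\ell$ and $y=\sum_{m\ne\ell}v_m$. Then
$$
\begin{aligned}
\kappa_q\Bigl\|\sum_mv_mt_m\Bigr\|^2
&\ge\alpha|x|^2+\frac{\alpha}{q-1}|y|^2+\beta|x+y|^2\\
&=|x|^2+|y|^2+\frac{q-2}{q^2(q-1)}\bigl|2(q-1)x+(q-2)y\bigr|^2 .
\end{aligned}
$$
The inequality is Cauchy–Schwarz, and the equality follows by comparing coefficients. Hence the map $T_\ell:\sum_mv_mt_m\mapsto x|0\rangle+y|1\rangle$ has squared norm at most $\kappa_q$. Tensor products of these labels and maps label the $k$-sender pattern. Thus $\kappa\le\prod_i\kappa_{M_i}$.

*The witness.* The vector $c=(2/q-1,\ 2-2/q)/\sqrt{\kappa_q}$ has unit length. Let $W_q$ be the $q\times q$ matrix with $c_0$ on the diagonal and $c_1$ elsewhere. Since $\|R\|=1$,
$$
\tfrac1q\|W_q\|_1\ge\tfrac1q\operatorname{Tr}[W_qR]=c_0(2/q-1)+c_1(2-2/q)=\sqrt{\kappa_q}.
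$$
Take the tensor product of these vectors $c$, and uniform distributions in (2.3). This gives $\gamma^2\ge\prod_i\kappa_{M_i}$. Lemma 4.1 forces equality throughout.

*The coefficient.* Theorem 4.2(b) gives the upper bound on $L$. For the lower bound, apply Proposition 5.1 to the two level sets of $m_1$, with uniform $p$ and the same tensor product $c$. For $q=2$ we have $c=(0,1)$, so
$$
K=\bigotimes_{i\ge2}W_{M_i}/M_i,\qquad g=\sqrt\kappa .
$$
The numbers $\|x_m\|^2$ are the diagonal entries of $|K|/g$. They are all equal by permutation invariance, so the ensemble is equiprobable. The proposition yields $L\ge\sqrt{1-\varepsilon}\,(g/2-1)$. Let $\varepsilon\to0$. ∎

The optimal labels have the same form as those in [4]. Their strength $\alpha/\kappa_q$ is not small, however: it tends to $3/5$.

### 6.2 Decoding the whole tuple

Theorem 6.1 gives no lower bound on $C_k(d)$. In its ensembles, messages with the same value of $f$ are nearly indistinguishable, and unique decoding would require tests between them. We need an ensemble in which every error set has a good test.

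**Theorem 6.2 (The exponential loss is necessary).** *Consider unique decoding with the $k$-sender pattern.*

*(a) For all $k$ and $0<d<1$, we have $C_k(d)\le4\cdot5^k/d^2$.*

*(b) For $0<d<1/2$ there is $c_d>0$ such that $C_k(d)\ge c_d\,(75/49)^{k/2}$ for all large $k$.*

*(c) Let $k\ge201$ and $j=\lfloor k/201\rfloor$. There are equiprobable pure states, with every $M_i\in\{2,3\}$, and projective tests such that $a\le2^{-j}$ and $b\le2^{-j}$, while every decoder succeeds with probability at most $4\cdot2^{-j}$.*

*Consequently, $C_k(d)=2^{\Theta(k)}$ for every fixed $0<d<1$.*

Note that $\sqrt{75/49}>1.237$. Parts (b) and (c) come from one construction. A first group of senders selects an orthonormal basis, and the others select a vector in it. A small labeled component takes over the role of $e_x$ in Section 3.2.

**Proposition 6.3.** *Let $q\ge3$ and $0<\omega,\eta<1$. Suppose that $w:\{0,1\}^j\to\{0,1\}^n$ has pairwise Hamming distances at least $D$. Set*
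$$
\lambda=\frac{q-1}{1+(q-2)\omega},\qquad B=\Bigl(1-\frac2q\Bigr)^2+\frac{4\lambda}{q^2}.
$$
*For $j$ senders with two messages and $n$ senders with $q$ messages, there are equiprobable pure states and projective tests with*
$$
a\le\frac{(2^j-1)B^D}{\eta},\qquad
b\le\eta^2\bigl(1+(q-1)\omega^2\bigr)^n,\qquad
1-P_{\mathrm e}^\star\le\bigl(2^{-j/2}+\sqrt\eta\bigr)^2 .
$$

*Proof.* For $h\in[q]$, let $|u_h\rangle=\sqrt\omega\,|0\rangle+\sqrt{1-\omega}\,|h\rangle$. Distinct such vectors have overlap $\omega$. For a binary word $w$, write $R^w=\bigotimes_iR^{w_i}$. Assign to the message $(x,m)\in\{0,1\}^j\times[q]^n$ the state
$$
|\psi_{x,m}\rangle=\sqrt{1-\eta}\,R^{w(x)}|m\rangle\ \oplus\ \sqrt\eta\,|x\rangle\otimes\bigotimes_{i=1}^n|u_{m_i}\rangle .
$$
There are $2^jq^n$ messages, and the first summand has dimension $q^n$. Lemma 2.3 gives the bound on the success probability.

Fix a candidate $(x,\ell)$. Write an error set as $(S_0,S)$, with $S_0\subseteq[j]$ and $S\subseteq[n]$.

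*Competitors in the same basis.* If $S_0=\varnothing$, use the projector onto $\psi_{x,\ell}$. It never rejects the candidate. A competitor $(x,m)$ has overlap $\eta\omega^{|S|}$ with the candidate. The false acceptances therefore sum to
$$
\sum_{S\ne\varnothing}(q-1)^{|S|}\eta^2\omega^{2|S|}\le\eta^2\bigl(1+(q-1)\omega^2\bigr)^n .
$$

*Competitors in another basis.* If $S_0\ne\varnothing$, then $S_0$ determines the competing string $x'$. Let $\Delta$ be the set of positions where $w(x)$ and $w(x')$ differ. Since $R$ is symmetric and $R^2=I$, every competitor with error set $(S_0,S)$ has the same overlap $(1-\eta)\zeta_S$ with the candidate, where
$$
\zeta_S=\mathbf 1\{S\subseteq\Delta\}\,(2/q)^{|S|}(2/q-1)^{|\Delta|-|S|}.
$$

Define $\bar u_h=(1+(q-2)\omega)^{-1}\sum_{h'\ne h}u_{h'}$. Then $\langle\bar u_h|u_{h'}\rangle=1$ for $h'\ne h$, and $\|\bar u_h\|^2=\lambda$. In the second summand, take
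$$
z=\frac{(1-\eta)\zeta_S}{\sqrt\eta}\,|x'\rangle\otimes\bigotimes_{i\in S}|\bar u_{\ell_i}\rangle\otimes\bigotimes_{i\notin S}|u_{\ell_i}\rangle,
$$
with the factors in their original order. This vector has overlap $(1-\eta)\zeta_S$ with each of these competitors. Lemma 2.2 gives a test with no false acceptance and with rejection probability at most $\zeta_S^2\lambda^{|S|}/\eta$.

By the binomial theorem, $\sum_S\zeta_S^2\lambda^{|S|}=B^{|\Delta|}$. Since $\lambda<q-1$, we have $B<1$, and so $B^{|\Delta|}\le B^D$. Summing over the $2^j-1$ choices of $S_0$ and averaging over candidates completes the proof. ∎

The exponential gain has a simple source. For small $\omega$ and $q\ge3$, the quantity $1-B$ is of first order in $\omega$, while the cost $(q-1)\omega^2$ is of second order.

*Proof of Theorem 6.2.* Part (a) follows from Theorems 4.2(c) and 6.1.

For (b), take $j=1$, $n=D=k-1$, $q=4$, and $\omega=1/3$. Then $B=7/10$ and $1+(q-1)\omega^2=4/3$. Define $\theta>0$ by $3\theta^2=1/2-d$, and let $\eta=\theta(3/4)^{n/2}$. Proposition 6.3 gives
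$$
a\le\theta^{-1}(49/75)^{n/2},\qquad b\le\theta^2 .
$$
For large $k$ it also gives $P_{\mathrm e}^\star\ge1/2-\theta^2=d+2\theta^2$. Inequality (1.1) therefore requires $C\ge\theta^3(75/49)^{n/2}$.

For (c), take $n=k-j\ge200j$, $q=3$, $\omega=1/9$, and $\eta=2^{-n/45}$. The Gilbert–Varshamov bound provides at least $2^{0.18n}\ge2^j$ binary words with pairwise distances at least $D=n/4$. Here $B=41/45$ and $1+(q-1)\omega^2=83/81$. Numerically,
$$
\tfrac14\log_2(45/41)>0.0335,\qquad\log_2(83/81)<0.0352 .
$$
It follows that $a\le2^{j-0.011n}\le2^{-j}$ and $b\le2^{-0.009n}\le2^{-j}$. Since $\eta\le2^{-j}$, the success probability is at most $4\cdot2^{-j}$.

Finally, (c) gives $C_k(d)\ge(1-d)2^j-5$ for every $0<d<1$. Together with (a), this proves the last assertion. ∎

**Remark 6.4 (Binary senders).** The bound of three messages in part (c) is the smallest possible. If every $M_i=2$, each error set contains exactly one competitor. The sum $a+b$ is then at least twice the sum of the optimal prior-weighted binary errors over unordered pairs. Lee and Lami [7, Theorem 1] bound the PGM error by four times that pairwise sum. Hence $P_{\mathrm e}^\star\le2(a+b)$ for every $k$.

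## 7. Relation to earlier approaches and scope

### 7.1 Sources of the ingredients

Tilting, auxiliary labels, and their removal from a completed decoder are due to Sen [2, 3], who also treated nonunique decoding for random codes. Ding *et al.* [13] derived a multiparty packing lemma from his results. The fixed-ensemble formulation and the deterministic weak labels are Wilde's [4].

Wilde also proves that his refined geometric coefficient is optimal for his label family, and leaves the optimality of the full decoding bound open. Our lower bounds apply to all measurements. They do not depend on a choice of labels or a method of proof.

The description of the PGM through the square root of a Gram matrix goes back to Hausladen *et al.* [14]. For unique decoding, the first inequality in (4.2) is also the starting point of [7]. The additional step here is the factorization of the rejected part of the Gram matrix through the labels. The label cost is the square of a matrix-valued factorization norm, of a kind familiar from quantum query complexity [15].

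It was known that separate quantum tests cannot always be merged into one good test. See [2], [4, Section 3.3], and, at the level of error exponents, [16]. Those examples test one state against a composite alternative. In Section 3.2 and Theorem 6.2, the testing errors are small for every candidate message, and decoding still fails.

### 7.2 Limitations of the statements

Theorem 5.3 concerns packing theorems valid for all priors and all functions $f$. For unique decoding alone, bounded label cost is sufficient by Theorem 4.2, and some condition is needed by Section 3.2. Bounded cost is not necessary, however.

To see this, let the type of two distinct messages $m,\ell\in[N]$ be the parity of $\max\{m,\ell\}$. The even rows and odd columns form a triangular matrix, whose $\gamma_2$ norm grows like $\log N$ [17]. On the other hand, all $m<\ell$ have the same type for the candidate $\ell$. Measure the corresponding tests in the order $\ell=N,N-1,\dots,1$, after dilating them to projectors, and stop at the first acceptance. Gao's union bound [18] shows that the error is at most $4(a+b)$.

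The converse in Section 5 assumes symmetry, and in general its constant differs from the upper bound by a factor of order $\sqrt{r+1}$. We have not determined the exponential rate of $C_k(d)$. All our lower bounds concern fixed ensembles and do not apply to averages over random codebooks.

## 8. Conclusion

### 8.1 Summary of contributions

The classical union bound does not depend on how mistakes are sorted, but its quantum counterpart does. For symmetric patterns with boundedly many types and arbitrary decoding functions, the factorization norm determines the loss, and multiple-access patterns generate all cases in which the loss is bounded. For $k$ senders, the optimal label cost approaches $5^k$. An exponential loss remains necessary when the receiver decodes every message.

### 8.2 Future directions

**The rate for unique decoding.** For $d<1/2$, all limit points of $C_k(d)^{1/k}$ lie between $\sqrt{75/49}$ and $5$. It would be useful to know whether the limit exists and what it is.

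**Patterns for unique decoding.** The example in Section 7.2 contains the triangular truncation, which is unbounded on the trace class but is of weak type $(1,1)$. This suggests looking for a weak-type condition that plays the role of $\gamma_2$ for unique decoding.
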